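# Damping the Lagrange Factors in Evolution Strategies: Convergence and Divergence Thresholds on Convex Quadratic Problems with Fixed Penalties

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Evolution strategies with augmented Lagrangian constraint handling update their Lagrange factors with an empirically chosen damping $d_\gamma$. We study how large this damping must be for the $(\mu/\mu_w,\lambda)$-ES with fixed penalty factors, on strictly convex quadratic functions with $m$ linearly independent active linear constraints. We derive two explicit thresholds $d^-\le d^+$. Below $d^-$, the algorithm diverges geometrically under every rule in a broad class of rank-based step-size rules, if the learning rate of the step-size is small. Above $d^+$, it converges linearly under an explicit rule of this class, if the bias and learning rate of that rule are small. Both statements hold almost surely from every initial state.

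On the sphere with orthonormal constraints and a common penalty factor $\omega$, the thresholds differ by less than one. They are of order $\frac{\omega}{1+\omega}\frac m\lambda$ for optimal weights and $m\gg\lambda$. On this problem, we also prove that no step-size rule, however fast, achieves linear convergence with a damping of smaller order.

**Keywords:** Augmented Lagrangian, constrained optimization, evolution strategies, linear convergence, Markov chain

## 1. INTRODUCTION

An evolution strategy (ES) can handle constraints by ranking its candidate solutions on an augmented Lagrangian whose parameters are updated at every iteration [2]. For a $(\mu/\mu_w,\lambda)$-ES with several linear constraints, Atamna, Auger, and Hansen [4] constructed a Markov chain whose stability implies that the distance to the optimum changes geometrically. Their theorem does not determine whether this distance decreases or increases. They observed convergence with damping $d_\gamma=5$ and up to nine constraints, and cautioned that suitable dampings matter especially for larger problems.

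We study which dampings of the Lagrange factors give convergence, on convex quadratic problems with active linear constraints and fixed penalty factors. Deterministic theory suggests no restriction, since the primal-dual gradient flow converges exponentially for every damping [14]. The ES behaves differently. On the sphere with $m$ orthonormal constraints and a common penalty factor $\omega$, our thresholds are

$$d^\pm=\frac{\omega}{1+\omega}\left(\frac{m-1+v}{2\beta}\pm\frac12\right),\tag{1}$$

where $\beta\le\lambda/2$ and $v\le1$ depend only on the recombination weights. We prove the following results.

- If $d_\gamma<d^-$, every admissible step-size rule with a small learning rate leads to divergence (Theorem 1). Admissible rules depend on the current ranked samples, grow at most quadratically, and increase the step-size on linear functions.
- If $d_\gamma>d^+$, an explicit admissible rule with small bias and learning rate gives global linear convergence (Theorem 2).
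- These theorems apply to all the problems considered, although the gap between $d^-$ and $d^+$ can grow with the conditioning. The gap is at most $1+1/(2\beta)$ when the sampling covariance is the inverse Hessian of the augmented Lagrangian (Corollary 1).
- On the problem of (1), an arbitrary step-size rule cannot give linear convergence unless $d_\gamma>\frac{\omega}{1+\omega}(\frac{m}{C_0\lambda}-1)$, where $C_0$ is an absolute constant (Theorem 3).

Section 2 discusses earlier work. Sections 3 and 4 define the problem and the algorithm. Section 5 presents the results, and Section 6 discusses their scope. The proofs are in the appendix.

### Notations

We write $x\cdot y$ for the scalar product, $\|x\|$ for the Euclidean norm, and $\angle(x,y)\in[0,\pi]$ for the angle between two vectors. The order statistics of $\lambda$ independent standard normal variables are $N_{1:\lambda}\le\dots\le N_{\lambda:\lambda}$. The history up to iteration $t$ is $\mathcal F_t$. The constant $C$ may change from line to line.

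## 2. AUGMENTED LAGRANGIANS AND MARKOV CHAIN ANALYSIS

Arnold and Porter [2] introduced the constraint handling considered here for the $(1+1)$-ES. The associated Markov chains were constructed in [3, 4, 5], following the methodology of [6], with stability as an assumption. Dufossé and Hansen [8] studied parameter settings and failure cases experimentally, with covariance matrix adaptation (CMA).

Without constraints, Touré, Auger, and Hansen [15] proved stability for strategies with recombination that increase their step-size on linear functions. The sign of the rate is a separate question. Gissler [9] recently proved convergence on quadratics for cumulative step-size adaptation (CSA) without cumulation, when both the mean and the step-size are updated slowly. We also use slow step-size adaptation in Theorems 1 and 2, but we leave the update of the mean unchanged.

Our proofs use standard drift and occupation measure arguments [13]. The new ingredients are two energy functions, whose drifts give $d^-$ and $d^+$, and a supermartingale built from the area spanned by the primal and dual errors.

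## 3. OPTIMIZATION PROBLEM

We minimize $f(x)=\frac12x^THx$ subject to $g(x)\le0$, where $x\in\mathbb R^n$, $n\ge2$, and $H$ is symmetric positive definite. As in [4], the $m\ge1$ constraints are linear, linearly independent, and active at the optimum. Thus $g(x)=B(x-x_{\rm opt})$ with $B$ of rank $m$, and the multipliers satisfy $Hx_{\rm opt}+B^T\gamma_{\rm opt}=0$.

For a positive diagonal matrix $\Omega$ of penalty factors, the augmented Lagrangian analyzed in [4] is

$$h(x,\gamma)=f(x)+\gamma^Tg(x)+\tfrac12g(x)^T\Omega g(x).$$

With $G=B^T\Omega B$ and $A=H+G$, its gradient is

$$\nabla_xh(x,\gamma)=A(x-x_{\rm opt})+B^T(\gamma-\gamma_{\rm opt}).\tag{2}$$

Let $P$ be the orthogonal projection onto the span of the constraint normals, and let $Q=I-P$. The *spherical problem* is the case $H=I$, $BB^T=I$, $\Omega=\omega I$.

## 4. ALGORITHM

The weights $w_1\ge\dots\ge w_\lambda\ge0$ sum to one, are not all equal, and vanish beyond index $\mu$. The following is Algorithm 1 of [4] with constant penalty factors ($\chi=1$ there).

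**Algorithm 1.** Given $X_0$, $\gamma_0$, and $\sigma_0>0$, repeat:

1. Sample independent standard normal vectors $U_{t+1}=(U^1_{t+1},\dots,U^\lambda_{t+1})$.
2. Let the permutation $\varsigma$ sort the values $h(X_t+\sigma_tU^j_{t+1},\gamma_t)$ increasingly.
3. $X_{t+1}=X_t+\sigma_t\sum_jw_jU^{\varsigma(j)}_{t+1}$.
4. $\sigma_{t+1}=\sigma_t\exp(\eta R(\varsigma*U_{t+1}))$.
5. $\gamma_{t+1}=\gamma_t+\Omega g(X_{t+1})/d_\gamma$.

Here $\varsigma*U$ is the sorted sample, $R$ is the step-size rule, $\eta$ is its learning rate, and $d_\gamma>0$. We write $\|U\|^2=\sum_j\|U^j\|^2$.

The strength of selection is described by

$$\xi=-\frac1{\|w\|}\sum_jw_jN_{j:\lambda},\qquad \sqrt\beta=E\xi>0,\qquad v=\operatorname{Var}\xi .$$

The Cauchy–Schwarz inequality and the symmetry of the order statistics give $2\beta\le\lambda$. The Gaussian Poincaré inequality gives $v\le1$. For the optimal nonnegative weights $w_j\propto\max(0,-EN_{j:\lambda})$, used in [4], we have $2\beta/\lambda\to1$ as $\lambda\to\infty$ (see [1]).

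### 4.1 Step-Size Rules

For a unit vector $u$, let $\varsigma^u$ sort the values $u\cdot U^j$.

**Definition 1.** A measurable rule $R$ is *admissible* if $|R(U)|\le C(1+\|U\|^2)$ and

$$\rho_{\rm lin}:=\inf_{\|u\|=1}E\,R(\varsigma^u*U)>0.$$

*Example 1.* The experiments in [4] use CSA without cumulation. This is the rule $R=\|Z\|/E\|\mathcal N(0,I)\|-1$, with $Z=\sum_jw_jU^{\varsigma(j)}/\|w\|$. It is admissible if $\beta\ge1$. Indeed, for $S\sim\chi^2_{n-1}$ independent of $\xi$, Jensen's inequality gives $E\sqrt{\xi^2+S}\ge E\sqrt{1+S}>E\|\mathcal N(0,I)\|$.

*Example 2.* The step-size update of natural evolution strategies [10], with linear rank weights and a bias $\varepsilon$, is

$$R_\varepsilon(\varsigma*U)=\varepsilon+\sum_j(\lambda+1-2j)\|U^{\varsigma(j)}\|^2.\tag{3}$$

By symmetry, $\rho_{\rm lin}=\varepsilon$. The rule is therefore admissible for every $\varepsilon>0$.

## 5. ANALYSIS

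### 5.1 Homogeneous Markov Chain

Set $s_t=\|w\|\sigma_t$, $K=G/d_\gamma$, and

$$Y_t=\frac{X_t-x_{\rm opt}}{s_t},\qquad D_t=\frac{\nabla_xh(X_t,\gamma_t)}{s_t},\qquad \Phi_t=(Y_t,D_t).$$

In state $\Phi=(Y,D)$, the samples are ranked by

$$D\cdot U^j+\frac{(U^j)^TAU^j}{2\|w\|}.\tag{4}$$

The selected step $Z=\sum_jw_jU^{\varsigma(j)}/\|w\|$ satisfies $\|Z\|\le\|U\|$. By (2), the next state is $e^{-\eta R(\varsigma*U)}\hat\Phi$, where

$$\hat\Phi=(\hat Y,\hat D),\qquad \hat Y=Y+Z,\qquad \hat D=D+AZ+K\hat Y.\tag{5}$$

Up to a linear change of coordinates, $(\Phi_t)$ is the Markov chain of [4]. Its state space is $\mathcal S=\{(Y,D):QD=QHY\}$. Since $H$ is positive definite, $|\Phi|=\|KY\|+\|D\|$ is a norm on $\mathcal S$. We call the chain with $\eta=0$ the *frozen chain*.

### 5.2 Energy Balance

Define two energies,

$$W^-(\Phi)=\tfrac12Y^TKY+\sqrt\beta\,\|D\|,\qquad W^+(\Phi)=\tfrac12Y^TKY+\sqrt\beta\,\|D-KY\|.$$

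For a unit vector $u$, let

$$d^\pm(u)=\frac{\operatorname{tr}G-(1-v)\,u^TGu\pm\beta\,u^TGu}{2\beta\,u^TAu}.$$

The thresholds are

$$d^-=\min_{\|u\|=1}d^-(u),\qquad d^+=\max_{\|u\|=1,\ Qu=0}d^+(u).\tag{6}$$

**PROPOSITION 1.** *There are bounded functions $r^\pm$ such that, in every state,*

$$EW^-(\hat\Phi)-W^-(\Phi)\ge r^-(D),\qquad EW^+(\hat\Phi)-W^+(\Phi)\le r^+(D).$$

*As $\|D\|\to\infty$, uniformly in $u=D/\|D\|$,*

$$r^\pm(D)=\frac{\beta\,u^TAu}{d_\gamma}\big(d^\pm(u)-d_\gamma\big)+o(1).$$

The proof is in Appendix A.1. Equation (5) describes an oscillator with position $D$ and velocity $KY$, in which selection supplies a restoring force of magnitude at most $\sqrt\beta$. At each iteration, sampling noise adds about $\operatorname{tr}G/(2d_\gamma)$ to the energy, with a contribution from every constraint. Selection removes about $\beta u^TAu$, along a single direction. In the original units, both terms are proportional to $\sigma_t^2$, so reducing the step-size does not change their balance.

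### 5.3 Divergence and Linear Convergence

**THEOREM 1.** *Consider Algorithm 1 on a problem of Section 3, with $d_\gamma<d^-$ and an admissible rule. There is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and all initial states, almost surely*

$$\liminf_{t\to\infty}\frac1t\ln\min\{\|X_t-x_{\rm opt}\|,\ \|\gamma_t-\gamma_{\rm opt}\|,\ \sigma_t\}\ge\frac{\eta\rho_{\rm lin}}4>0.$$

The proof (Appendix A.3) shows that the frozen chain has no invariant probability measure. Under slow adaptation, the samples therefore see a nearly linear function most of the time, and the step-size keeps increasing.

**THEOREM 2.** *Consider Algorithm 1 on a problem of Section 3, with $d_\gamma>d^+$ and the rule (3). There is $\varepsilon_*>0$ with the following property. For every $\varepsilon\in(0,\varepsilon_*]$ there is $\eta_0>0$ such that, for all $\eta\in(0,\eta_0]$ and all initial states, almost surely*

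$$\limsup_{t\to\infty}\frac1t\ln\max\{\|X_t-x_{\rm opt}\|,\ \|\gamma_t-\gamma_{\rm opt}\|,\ \sigma_t\}\le-\eta\varepsilon_*<0.$$

The proof is in Appendix A.4. Neither theorem assumes stability of the chain.

**COROLLARY 1.** *(i) On the spherical problem, the thresholds are given by (1).*

*(ii) On any problem of Section 3, replace $U^j$ by $A^{-1/2}U^j$ in Lines 2 and 3, and let $\tau=\operatorname{tr}(A^{-1}G)$. Then Theorems 1 and 2 hold with thresholds satisfying*

$$\frac{\tau-1}{2\beta}-\frac12\le d^-\le d^+\le\frac{\tau}{2\beta}+\frac12 .$$

*Proof.* In (i), $G=\omega P$ and $A=I+\omega P$. The value $d^-(u)$ decreases with $\|Pu\|$, so both extrema in (6) are attained at $Pu=u$. In (ii), a linear change of variables turns $A$ into $I$ and $G$ into $A^{-1/2}GA^{-1/2}$. The latter has trace $\tau$ and eigenvalues in $[0,1)$. ∎

The covariance $A^{-1}$ in (ii) is, up to scale, the one that CMA aims to learn. The number $\tau$ is less than $m$ and tends to $m$ as all penalty factors grow. Thus even an ideal fixed covariance does not remove the obstruction.

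*Example 3.* Take the spherical problem with $n=100$, $m=99$, $\omega\ge20$, and the default population size $\lambda=17$. For all weights, (1) gives $d^-\ge\frac{20}{21}(\frac{98}{17}-\frac12)>5$. Theorem 1 therefore applies to the damping $d_\gamma=5$ of [4].

### 5.4 Arbitrary Step-Size Rules

We now allow $\sigma_t$ to be any positive $\mathcal F_t$-measurable variable. This includes CSA with any parameters, success-based rules, and rules that know the optimum.

**THEOREM 3.** *There is an absolute constant $C_0$ such that the following holds on the spherical problem. If*

$$d_\gamma\le\frac{\omega}{1+\omega}\left(\frac m{C_0\lambda}-1\right),$$

*then for every such step-size sequence and every initial state, almost surely*

$$\inf_{t\ge2}\ \|X_t-x_{\rm opt}\|\,\|\gamma_t-\gamma_{\rm opt}\|>0.$$

*In particular, $X_t$ converges linearly to $x_{\rm opt}$ with probability zero.*

The proof (Appendix A.5) follows the area spanned by the primal and dual errors in the space of the constraint normals. The update of the Lagrange factors preserves this area, and sampling noise tends to increase it.

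## 6. DISCUSSION

The damping of the Lagrange factors cannot be chosen independently of the number of constraints. With large fixed penalties and a well-adapted fixed covariance, the transition under slow step-size adaptation lies at $d_\gamma\approx m/(2\beta)$. This is about $m/\lambda$ for optimal weights and large $\lambda$. Formula (1) also quantifies how a larger population or a smaller penalty can replace a larger damping.

The results have the following limits. Penalty factors and covariance are fixed, so their adaptation is not covered. Theorem 2 concerns the rule (3), and other rules may need a larger damping. The constants $\varepsilon_*$, $\eta_0$, and $C_0$ are not computed. Finally, Theorems 1 and 2 leave the interval $[d^-,d^+]$ undecided, and this interval can be wide when $A$ is ill-conditioned.

## APPENDIX

## A. PROOFS

Write $R_k=R(\varsigma*U_k)$ for the value of the rule at iteration $k$, and $\rho(D)$ for its mean under the ranking (4). We repeatedly use three facts.

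**Law of large numbers (LLN).** Averages of martingale differences that are bounded in $L^2$ tend to zero almost surely [12].

**Continuity.** Ties in (4) have probability zero. At any given $(\eta,\Phi_0)$, the first $T$ rankings are therefore almost surely locally constant. Let $\varphi$ be continuous with polynomial growth. By dominated convergence, $E\varphi(\Phi_0,\dots,\Phi_T)$ is jointly continuous in $\Phi_0$ and small $\eta\ge0$. Likewise, $\rho$ is bounded and continuous.

**Increments.** From (5),

$$|W^\pm(\hat\Phi)-W^\pm(\Phi)|\le C(1+\|KY\|)(1+\|U\|)^2,\qquad \|KY\|^2\le CW^\pm(\Phi).\tag{7}$$

### A.1 Proof of Proposition 1

Let $\zeta(D)=-EZ$, and let $Z^u$ be the step obtained from the ranking $\varsigma^u$. It is distributed as $-\xi u+N^\perp$, where $N^\perp$ is standard normal on $u^\perp$ and independent of $\xi$. The rearrangement inequality gives $u\cdot Z\ge u\cdot Z^u$ for every unit vector $u$. Hence $\|\zeta(D)\|\le\sqrt\beta$.

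Now let $u=D/\|D\|$, with $u$ arbitrary if $D=0$. The two rankings agree when

$$\|D\|\min_{i\ne j}|u\cdot(U^i-U^j)|>C\|U\|^2.$$

Thus $\Pr(Z\ne Z^u)\to0$ as $\|D\|\to\infty$, uniformly in $u$. Both steps have norm at most $\|U\|$, so

$$\zeta(D)=\sqrt\beta\,u+o(1),\qquad EZ^TKZ=\operatorname{tr}K+(\beta+v-1)u^TKu+o(1).\tag{8}$$

The actual ranking minimizes the weighted sum of the values (4). Therefore

$$0\le D\cdot(Z-Z^u)\le C\|U\|^2\mathbf 1_{\{Z\ne Z^u\}}.$$

The expectation of the middle term is $\delta(D):=\sqrt\beta\|D\|-\zeta(D)\cdot D$. It is bounded and tends to zero as $\|D\|\to\infty$. For every $x\in\mathbb R^n$,

$$\sqrt\beta\|x\|\ge\zeta\cdot x=\sqrt\beta\|D\|+\zeta\cdot(x-D)-\delta.\tag{9}$$

The expected change of $\frac12Y^TKY$ is $-\zeta\cdot KY+\frac12EZ^TKZ$. Apply (9) to $x=\hat D$, noting that $E(\hat D-D)=KY-(A+K)\zeta$. The terms $\zeta\cdot KY$ cancel, and the first inequality follows with

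$$r^-=\tfrac12EZ^TKZ-\zeta^T(A+K)\zeta-\delta.$$

Next apply (9) to $x=D-KY$, and use $\hat D-K\hat Y=D+AZ$. The same terms cancel, and the second inequality follows with

$$r^+=\tfrac12EZ^TKZ+\sqrt\beta\,E(\|D+AZ\|-\|D\|)+\delta.$$

Both functions are bounded. Their limits follow from (8) and $E(\|D+AZ\|-\|D\|)=-u^TA\zeta+o(1)$. ∎

### A.2 Two Lemmas

Call a state *$L$-linear* if $\|D\|\ge L(1+\|KY\|)$.

**LEMMA 1.** *Let $L\ge1$, $\epsilon>0$, and $T\ge2(2L+3)/\epsilon$. There is $r$ such that, for all $|\Phi_0|\ge r$ and $\eta\in[0,1]$,*

$$\sum_{k<T}\Pr(\Phi_k\text{ is not }L\text{-linear})\le\epsilon T.$$

*Proof.* Choose $M$ such that $\max_{k\le T}\|U_k\|\le M$ with probability at least $1-\epsilon/2$. Put $V=KY_0$. On this event, for $k\le T$,

$$\frac{s_k}{s_0}=O(1),\qquad \frac{s_k}{s_0}KY_k=V+O(1),\qquad \frac{s_k}{s_0}D_k=D_0+kV+O(1),$$

with constants independent of $\Phi_0$ and $\eta$. If $\Phi_k$ is not $L$-linear, it follows that $\|D_0+kV\|\le L\|V\|+C_1$, for a constant $C_1>0$ of the same kind.

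If $\|V\|\ge C_1$, at most $2L+3$ integers $k$ satisfy this inequality. If $\|V\|<C_1$, no $k<T$ satisfies it once $|\Phi_0|$ is large enough. ∎

**LEMMA 2.** *For the rule (3), $\rho=\varepsilon+\rho_0$, where $\rho_0(D)<0$ for every $D$.*

*Proof.* The sum in (3) equals $\sum_{i<j}(\|U^{\varsigma(i)}\|^2-\|U^{\varsigma(j)}\|^2)$. For an unordered pair $U,U'$ of unsorted samples, set

$$S=\frac{U+U'}{\sqrt2},\qquad \Delta=\frac{U-U'}{\sqrt2},\qquad V=\sqrt2D+\frac{AS}{\|w\|}.$$

Then $S$ and $\Delta$ are independent standard normal vectors. The difference of the two values (4) is $\Delta\cdot V$, so the pair contributes $-2\operatorname{sign}(\Delta\cdot V)\,\Delta\cdot S$. Averaging over $\Delta$ gives $-2\sqrt{2/\pi}\,S\cdot V/\|V\|$. Gaussian integration by parts, valid because $n\ge2$, yields

$$E\frac{S\cdot V}{\|V\|}=E\,\frac{\operatorname{tr}A-V^TAV/\|V\|^2}{\|w\|\,\|V\|}>0.\qquad∎$$

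### A.3 Proof of Theorem 1

**Step 1: the frozen chain has no invariant probability measure.** Since $d_\gamma<d^-$, the bounded function $r^-$ exceeds a positive constant for large $\|D\|$. By Lemma 1, there are $T$ and $W_0$ such that $EW^-(\Phi_T)>W^-(\Phi_0)$ whenever $W^-(\Phi_0)\ge W_0$.

Put $V=\max(W^--W_0,0)$, $\Delta=V(\Phi_T)-V(\Phi_0)$, and $\bar\Delta=E[\Delta\mid\Phi_0]$. Then $\bar\Delta\ge0$ everywhere, and $\bar\Delta>0$ on $\{V>0\}$. By (7), $E[\Delta^2\mid\Phi_0]\le C(1+V(\Phi_0))$.

Suppose that $\pi$ is an invariant probability measure. From any state, the set $\{V>0\}$ is reached in one step if all samples lie near a sufficiently large vector in the range of $K$. Hence $\pi(V>0)>0$.

For $x\in(0,1]$, the bounded function $F(z)=z/(1+xz)$ on $[0,\infty)$ satisfies

$$F(z+\Delta)-F(z)\ge\frac{\Delta-x\Delta^2}{(1+xz)^2}.$$

Invariance therefore gives

$$\int\frac{\bar\Delta}{(1+xV)^2}\,d\pi\le C\int\frac{x(1+V)}{(1+xV)^2}\,d\pi .$$

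As $x\downarrow0$, the left side increases to $\int\bar\Delta\,d\pi>0$. The right side tends to zero by dominated convergence. This is a contradiction.

**Step 2: compact sets are rarely visited.** We claim that, for every $r$,

$$\sup_{\Phi_0}\frac1{T_1}\sum_{k<T_1}\Pr(|\Phi_k|\le r)\longrightarrow0\qquad\text{as }T_1\to\infty,\ \eta\to0.\tag{10}$$

Otherwise, there are $T_j\to\infty$, $\eta_j\to0$, and initial states whose mean occupation measures $\pi_j$ converge vaguely to a nonzero finite measure $\pi$.

Let $\mathsf P_\eta$ be the transition kernel. Take continuous compactly supported functions $\varphi\ge0$ and $0\le\psi\le1$. Since $\pi_j(\mathsf P_{\eta_j}\varphi)=\pi_j(\varphi)+O(1/T_j)$, continuity gives

$$\pi(\psi\,\mathsf P_0\varphi)=\lim_j\pi_j(\psi\,\mathsf P_{\eta_j}\varphi)\le\pi(\varphi).$$

Letting $\psi\uparrow1$ yields $\pi\mathsf P_0\le\pi$. These measures have the same mass, so they are equal. This contradicts Step 1.

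**Step 3: divergence.** As in A.1, there is $L$ such that $\rho(D)\ge\rho_{\rm lin}/2$ for $\|D\|\ge L$. Fix $\epsilon>0$ and take $T,r$ from Lemma 1. Averaging over windows of length $T$ gives

$$\sum_{k<T_1}\Pr(\|D_k\|<L)\le T+\sum_{k<T_1}\big(\epsilon+\Pr(|\Phi_k|\le r)\big).$$

By (10), the right side is at most $3\epsilon T_1$ for some large $T_1$, all small $\eta$, and all $\Phi_0$. Since $\rho$ is bounded, a small enough $\epsilon$ gives $E\sum_{k=1}^{T_1}R_k\ge\rho_{\rm lin}T_1/4$ from every state. The LLN for successive blocks yields $\liminf t^{-1}\ln\sigma_t\ge\eta\rho_{\rm lin}/4$.

The first coordinates of $X_{t+1}-x_{\rm opt}$ and of $\gamma_{t+1}-\gamma_{\rm opt}$ each have the form $c_t+s_t\,a\cdot Z_{t+1}$. Here $c_t$ is $\mathcal F_t$-measurable and $a\ne0$ is fixed. The step $Z_{t+1}$ is one of $\lambda!$ standard normal vectors. By a union bound, such a coordinate has modulus at most $s_t/t^2$ with probability $O(t^{-2})$. The Borel–Cantelli lemma gives the other two bounds. ∎

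### A.4 Proof of Theorem 2

**Step 1: a drift function.** Let $N(Y)=\sqrt{\ell^2+\|QY\|^2}$ and $W=1+W^++\Lambda N$. We choose positive $\Lambda,\ell,L,\nu$ such that

$$EW(\hat\Phi)-W(\Phi)\le-\nu+C\,\mathbf 1_{\{\Phi\text{ is not }L\text{-linear}\}}.\tag{11}$$

Since $d_\gamma>d^+$, there are $\nu,\theta>0$ such that the limit of $r^+$ in Proposition 1 is at most $-3\nu$ when $\|Qu\|\le\theta$. For all $u$, it is at most some $C_1>0$.

The function $N$ is 1-Lipschitz and its Hessian has norm at most $1/\ell$. At $L$-linear states, as $L\to\infty$,

$$\zeta=\sqrt\beta u+o(1),\qquad Qu=\frac{QHQY}{\|D\|}+o(1),$$

because $\|PY\|\le C\|KY\|$. Consequently,

$$EN(\hat Y)-N(Y)\le-\sqrt\beta\,\frac{(QY)^TH(QY)}{N(Y)\|D\|}+\frac C\ell+o(1).$$

The first term on the right is nonpositive. If $\|Qu\|>\theta$ and $L$ is large, then $\|QY\|\ge\theta\|D\|/(2\|H\|)\ge\ell$. In that case the first term is at most $-c_1$, where $c_1=\sqrt\beta\,\theta/(4\|H\|\|H^{-1}\|)$.

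Choose $\Lambda=(C_1+3\nu)/c_1$, then $\ell$ with $\Lambda C/\ell\le\nu$, and finally $L$ so large that all $o(1)$ terms contribute at most $\nu$. The drift is then at most $-\nu$ at $L$-linear states. It is bounded above at all states, which proves (11).

**Step 2: the frozen chain.** Define

$$\Xi_T(\Phi_0)=a\big(EW(\Phi_T)-W(\Phi_0)\big)+E\sum_{k<T}\rho_0(D_k),$$

with $a>0$ to be chosen. Let $\eta=0$. By (11) and Lemma 1, there is $T_0$ such that $EW(\Phi_{T_0})-W(\Phi_0)\le-\nu T_0/2$ outside a compact set. On that set, this drift is bounded above, and $\rho_0$ is at most a negative constant by Lemma 2 and continuity.

Since $\rho_0<0$ everywhere, we can choose $a$, and then $\varepsilon_*\in(0,a\nu/6]$, such that $\Xi_{T_0}\le-3\varepsilon_*T_0$ on all of $\mathcal S$. By the Markov property,

$$\Xi_T\le-3\varepsilon_*T\qquad\text{for }\eta=0\text{ and every multiple }T\text{ of }T_0.\tag{12}$$

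These choices do not depend on $\varepsilon$.

**Step 3: adaptation at large states.** Fix $\varepsilon\in(0,\varepsilon_*]$. For $j=1,2$, split $W(\Phi_T)^j-W(\Phi_0)^j=I_j+J_j$, where

$$I_j=\sum_{k=1}^T\big(W(\hat\Phi_k)^j-W(\Phi_{k-1})^j\big),\qquad J_j=\sum_{k=1}^T\big(W(e^{-\eta R_k}\hat\Phi_k)^j-W(\hat\Phi_k)^j\big).$$

We have $\rho(D)\ge\varepsilon/2$ for large $\|D\|$. By Lemma 1 and (11), we can therefore fix a multiple $T$ of $T_0$ such that, for all large $|\Phi_0|$ and small $\eta$,

$$EI_1\le-\nu T/2,\qquad E\sum_{k=1}^TR_k\ge\varepsilon T/4.\tag{13}$$

By (7) and (11), we also have $EI_2\le C\sum_{k<T}EW(\Phi_k)$.

To estimate $J_j$, define

$$W'(\Phi)=\frac d{dx}W(e^x\Phi)\Big|_{x=0}=Y^TKY+\sqrt\beta\|D-KY\|+\Lambda\Big(N-\frac{\ell^2}N\Big).$$

Then $\max(0,W-C)\le W'\le2W$, and $|\frac{d^2}{dx^2}W(e^x\Phi)|\le4W(e^x\Phi)$. In the step $\Phi\to\hat\Phi$, both $W$ and $W'$ change by at most $C\sqrt W(1+\|U\|)^2$. Also, $|R_k|\le C(1+\|U_k\|^2)$ has a finite exponential moment.

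Let $|\Phi_0|\to\infty$ and $\eta\to0$ jointly. Induction on $k\le T$ gives

$$W(\hat\Phi_k)=W(\Phi_0)(1+o(1)),\qquad W'(\hat\Phi_k)=W'(\Phi_0)+o(1)W(\Phi_0)$$

in every fixed $L^p$, and the same holds for $\Phi_k$. Taylor's formula in $x=-\eta R_k$ then gives

$$EJ_j=-j\eta\,W(\Phi_0)^{j-1}\Big(W'(\Phi_0)\,E\sum_{k=1}^TR_k+o(1)W(\Phi_0)\Big).$$

By (13), there are $r,\eta_0,c>0$ such that, for $|\Phi_0|\ge r$ and $0<\eta\le\eta_0$,

$$EI_1\le-\nu T/2,\qquad EI_2\le CW(\Phi_0),\qquad EJ_j\le-c\eta W(\Phi_0)^j.\tag{14}$$

**Step 4: convergence.** For $|\Phi_0|\ge r$, (14) gives $\Xi_T\le-a\nu T/2\le-3\varepsilon_*T$. On $\{|\Phi_0|\le r\}$, we use (12) and continuity. After decreasing $\eta_0$, we obtain $\Xi_T\le-2\varepsilon_*T$ on all of $\mathcal S$.

For each fixed $\eta\in(0,\eta_0]$, (14) also gives

$$EW(\Phi_T)^2\le(1-c\eta/2)W(\Phi_0)^2+C_\eta.$$

Hence $\sup_tEW(\Phi_t)^2<\infty$. The process

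$$aW(\Phi_{iT})+\sum_{k<iT}\rho_0(D_k),\qquad i=0,1,\dots,$$

thus has increments that are bounded in $L^2$ and have conditional mean at most $-2\varepsilon_*T$. Since $W\ge0$, the LLN gives $\limsup t^{-1}\sum_{k<t}\rho_0(D_k)\le-2\varepsilon_*$. Applying the LLN to $R_{k+1}-\rho(D_k)$, we obtain

$$\limsup_t t^{-1}\ln\sigma_t\le\eta(\varepsilon-2\varepsilon_*)\le-\eta\varepsilon_*.$$

Finally, the second moment bound and the Borel–Cantelli lemma give $W(\Phi_t)\le t$ for all large $t$, almost surely. By (2) and the definition of $W$,

$$\|X_t-x_{\rm opt}\|+\|\gamma_t-\gamma_{\rm opt}\|\le C\sigma_t|\Phi_t|\le C\sigma_tW(\Phi_t).\qquad∎$$

### A.5 Proof of Theorem 3

All constants in this proof are absolute. Identify the range of $P$ with $\mathbb R^m$, and set

$$p_t=P(X_t-x_{\rm opt}),\qquad q_t=\frac{B^T(\gamma_t-\gamma_{\rm opt})}{1+\omega},\qquad \kappa=\frac{\omega}{(1+\omega)d_\gamma}.$$

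Writing $Z$ for $PZ$, we have $p_{t+1}=p_t+s_tZ_{t+1}$ and $q_{t+1}=q_t+\kappa p_{t+1}$. The hypothesis reads $m\ge C_0\lambda(1+1/\kappa)$. The conditional law of $Z$ is absolutely continuous, so $p_t$ and $q_t$ are almost surely linearly independent for all $t\ge2$.

For linearly independent $p,q$, let $y=p+q$, and let $r$ be the distance from $p$ to the line $\mathbb Rq$. The area spanned by $p$ and $q$ is $J=r\|q\|$. Define

$$\psi=\frac{\|p\|^2}{\|p\|^2+J},\qquad \varphi=\psi\,\big(\angle(p,q)+\angle(p,y)\big)\in[0,2\pi],\qquad M(p,q)=\frac{e^{\epsilon\varphi}}J,$$

where $\epsilon\in(0,1]$ is chosen below.

**Step 1: updating the Lagrange factors decreases $M$.** Passing from $q-\kappa p$ to $q$ preserves $J$ and $\psi$. For $x\in\{q,y\}$, it decreases the angle with $p$ by

$$\alpha_x=\angle(x-\kappa p,x)\ge\sin\alpha_x\ge\frac{\kappa J}{\|x\|(\|x\|+\kappa\|p\|)}.$$

Thus

$$M(p,q)=M(p,q-\kappa p)\,e^{-\epsilon\psi(\alpha_q+\alpha_y)}.\tag{15}$$

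Since $\psi J\le\|p\|^2$ and $\psi J\le\|p\|\|x\|$, the bound on $\alpha_x$ implies

$$\frac{\psi^2J^2}{\|x\|^2\|p\|^2}\le(1+1/\kappa)\,\psi\alpha_x.$$

The longer of $q$ and $y$ has norm at least $\max(\|p\|/2,\,J/\|p\|)\ge\|p\|/(3\psi)$. Using this in $r^2/\|y\|^2=J^2/(\|q\|^2\|y\|^2)$, we obtain

$$\frac{r^2}{\|y\|^2}+\frac{\psi^2r^2}{\|p\|^2}\le10(1+1/\kappa)\,\psi(\alpha_q+\alpha_y).\tag{16}$$

**Step 2: updating the mean increases $M$ only slightly.** We claim that, for small $\epsilon$, large $m/\lambda$, and every $s>0$,

$$\frac{E\,M(p+sZ,q)}{M(p,q)}\le1+C\frac\lambda m\Big(\frac{r^2}{\|y\|^2}+\frac{\psi^2r^2}{\|p\|^2}\Big).\tag{17}$$

We first bound the derivatives with respect to $p$. We have $\angle(p,y)=\angle(p,q)-\angle(y,q)$, and both $p$ and $y$ are at distance $r$ from $\mathbb Rq$. At such a point $x$, the function $\angle(x,q)$ has gradient of norm $1/\|x\|$ and Hessian of norm at most $C/r^2$. Moreover, $\psi$ is the logistic function of $2\ln\|p\|-\ln r-\ln\|q\|$. The derivative of $\ln r$ along $\hat y=y/\|y\|$ is $1/\|y\|$. Therefore

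$$\|\nabla\varphi\|\le\frac Cr,\qquad\|\nabla^2\varphi\|\le\frac C{r^2},\qquad|\hat y\cdot\nabla\ln M|\le C\Big(\frac1{\|y\|}+\frac\psi{\|p\|}\Big).\tag{18}$$

Next we describe $Z$. Since $P\nabla_xh=(1+\omega)y$, its law is invariant under the orthogonal maps of $\mathbb R^m$ that fix $y$. Hence $EZ$ is parallel to $y$, and $\|EZ\|\le\sqrt\lambda$ by A.1.

Let $Z_1$ be the coordinate of $Z$ along the component of $p$ orthogonal to $q$. Let $S$ be the squared norm of the component of $Z$ orthogonal to both $p$ and $q$, and let $\Theta=|Z_1|/\sqrt S$.

The vector $Z$ is the sample matrix applied to a unit vector. Thus $Z_1^2$ is bounded by a $\chi^2_\lambda$ variable. Likewise, $\sqrt S$ is at least the smallest singular value of a standard Gaussian $(m-2)\times\lambda$ matrix, and $\|Z\|$ is at most the largest singular value of an $m\times\lambda$ one.

For a standard Gaussian $k\times\lambda$ matrix with $k\ge\lambda+4$, we use two facts:

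- All singular values lie within $\sqrt\lambda+x$ of $\sqrt k$ with probability at least $1-2e^{-x^2/2}$ [7, Theorem II.13].
- For $x\ge1$, the smallest one is below $(k-\lambda+1)/(ex\sqrt k)$ with probability at most $x^{-(k-\lambda+1)}$ [11, Proposition 10.4].

As $m/\lambda\to\infty$, it follows uniformly in the state and in $s$ that

$$E|S/m-1|\to0,\qquad EZ_1^2/m\to0,\qquad E\Theta^2\to0,\qquad E\|Z\|^6\le Cm^3.\tag{19}$$

Put $a=s/r$, and let $r'$ be the distance from $p+sZ$ to $\mathbb Rq$. Then $(r'/r)^2=(1+aZ_1)^2+a^2S$. Since $a|Z_1|\le\Theta r'/r$, the triangle inequality gives $\sqrt{1+a^2S}\le(1+\Theta)r'/r$. Hence

$$\frac{M(p+sZ,q)}{M(p,q)}\le e^{2\pi\epsilon}\frac{1+\Theta}{\sqrt{1+a^2S}}.\tag{20}$$

We also have

$$\frac{M(p+sZ,q)}{M(p,q)}\le1+s\nabla\ln M\cdot Z+a^2\Big(Z_1^2-\frac S2+C\epsilon\|Z\|^2\Big)+Ca^3\|Z\|^3(1+\Theta).\tag{21}$$

For $a\|Z\|\le1/4$, this follows by expanding $r/r'$ and $e^{\epsilon\varphi}$ and using (18). For $a\|Z\|>1/4$, it follows from (20) after enlarging the constant in the last term.

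Choose a small constant $z_0>0$, then $\epsilon$ small relative to $z_0$, and then $m/\lambda$ large. If $a^2m\ge z_0$, the expectation of (20) is at most one by (19). If $a^2m<z_0$, then (18), (19), and (21) bound the expectation by

$$1+Cs\sqrt\lambda\Big(\frac1{\|y\|}+\frac\psi{\|p\|}\Big)-\frac{s^2m}{4r^2}.$$

Maximizing over $s$ proves (17).

**Step 3: conclusion.** For $C_0$ large enough, (15), (16), and (17) give

$$E[M(p_{t+1},q_t)\mid\mathcal F_t]\le M(p_t,q_{t-1}),\qquad t\ge2.$$

Conditionally on $\mathcal F_2$, this is a nonnegative supermartingale, so it is almost surely bounded. Since

$$M(p_t,q_{t-1})\ge M(p_t,q_t)\ge\frac1{\|p_t\|\|q_t\|},$$

the first assertion follows.

If $X_t$ converged linearly to $x_{\rm opt}$, the increments of $\gamma_t$ would be summable. The product $\|X_t-x_{\rm opt}\|\,\|\gamma_t-\gamma_{\rm opt}\|$ would then tend to zero, which has probability zero. ∎
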